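# Learning the Inverse Dynamics of Arbitrary Revolute Manipulators in Polynomial Time with a Data-Adapted Reproducing Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to learn the inverse dynamics of a serial arm with $N$ revolute joints and unknown kinematics. Known structured kernels place the dynamics in spaces of dimension $O(N^25^N)$. We show that the smallest fixed space has dimension exactly $(5^{N+1}+2\cdot3^N-7)/8$, and that every fixed kernel needs exponentially many samples even for constant accuracy. We then remove the exponential by computing the kernel from the torque data. Under independently sampled joint angles and isotropic accelerations, the resulting space has dimension $O(N^5)$, and every arm is learned with polynomially many noisy samples in polynomial time. No nominal model or condition on the geometry is required. If the last link has positive inertia about its axis, the squared error after $m$ samples decays as $(\ln m)/m$.**

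***Index Terms*—Inverse Dynamics, Method of Moments, Reproducing Kernel Hilbert Space, Sample Complexity.**

## I. Introduction

Model-based control needs the map from joint positions, velocities, and accelerations to torques. When the geometry of the robot is unknown, this map must be inferred from joint measurements alone.

Existing methods are either parametric or kernel-based. Among the former, linear regression identifies the inertial parameters once the kinematics are calibrated [1]. Lutter *et al.* [2] also learn the kinematics, by gradient descent. An arm has only $O(N)$ parameters, so such a fit is statistically economical. However, it is nonconvex, and we know of no polynomial bound on the time needed to solve it.

Kernel methods are convex but use large spaces. Cheng *et al.* [3] proved that each joint torque lies in a reproducing kernel Hilbert space (RKHS) of dimension at most $(N+N(N+1)/2)5^N+3^N-1$, and derived covering and consistency bounds. Dalla Libera and Carli [4] gave a related polynomial kernel. Cheng and Huang [5] coupled the joints through the Lagrangian. Giacomuzzo *et al.* [6] combined the two ideas, with a kinetic energy space of dimension $5^NN(N+1)/2$. All the finite-dimensional spaces among these are exponential in $N$.

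We determine the limit of fixed kernels and then go beyond it. Theorem 1 sharpens the containment theorem of [3] to an equality. Theorem 2 shows that the order $5^N$ is needed even for approximation. Our main results, Theorems 3 and 4, construct from the data an RKHS of dimension $O(N^5)$ in which ordinary least squares learns every arm. To our knowledge, this is the first polynomial-time guarantee for the problem. It rests on an identity that exposes the angles between joint axes in low-order moments of the torques.

Section II treats fixed kernels, and Section III constructs and analyzes the adapted kernel. Section IV examines the assumptions, and Section V concludes. The longer proofs are in the appendices.

## II. Minimal Reproducing Kernel Hilbert Space of Rigid-Body Dynamics

Let $N\ge2$. The state $x=(q,\dot q,\ddot q)$ ranges over $\mathcal X=\mathbb T^N\times[-1,1]^{2N}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\partial_n=\partial/\partial q_n$. Matrix norms are operator norms, and $C$ denotes absolute constants. The rotations about $e_1$ and $e_3$ are $X(\cdot)$ and $Z(\cdot)$.

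An *arm* is a serial chain with a fixed base, $N$ revolute joints, a nonnegative mass distribution $\nu$ on its links, and a gravity vector $g$. We choose units so that the total mass is at most one, $|g|\le1$, and every particle lies in the unit ball for all $q$. Joint axes may be skew, intersecting, parallel, or coincident.

### A. Euler-Lagrange Formulation in Particle Form

With suitable link frames, the orientation of link $l$ has the Denavit-Hartenberg form

$$Q_l(q)=A\,Z(q_1+\theta_1)X(\alpha_1)Z(q_2+\theta_2)\cdots X(\alpha_{l-1})Z(q_l+\theta_l),\tag{1}$$

where $A\in SO(3)$ and the *twists* $\alpha_k$ lie in $[0,\pi]$. Axis $l$ has direction $z_l=Q_le_3$, and $o_l$ denotes a point on it.

Let $p(q)$ be the position of a particle. Then $\partial_lp=z_l\times(p-o_l)$ if the particle is on one of the links $l,\dots,N$, and $\partial_lp=0$ otherwise. The Lagrangian $L=\int(\frac12|\dot p|^2+\langle g,p\rangle)\,d\nu$ gives the inverse dynamics and the inertia matrix,

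$$f_n(x)=\int\langle\partial_np,\ddot p-g\rangle\,d\nu,\qquad M_{ij}(q)=\int\langle\partial_ip,\partial_jp\rangle\,d\nu .\tag{2}$$

The vector $f-M\ddot q$ does not depend on $\ddot q$.

The next proposition is a quantitative variant of the classical barycentric description of multibody systems [7].

**Proposition 1**

*For each particle there are constant vectors $p_0$ and $t_1,\dots,t_N\perp e_3$ such that, for all $q$,*

$$p=p_0+\sum_lQ_lt_l,\qquad \sum_l|t_l|^2\le1,\qquad |t_l|^2\le2\sum_{j\ge l}|\partial_jp|^2 .\tag{3}$$

*Proof:* Suppose the particle is on link $k$. Put $t_l=0$ for $l>k$ and $p_k=p$. For $l=k,\dots,1$, let $p_{l-1}$ be the orthogonal projection of $p_l$ on axis $l$. Inductively $p_l$ is fixed in link $l$, so $p_l-p_{l-1}=Q_lt_l$ with a constant $t_l\perp e_3$.

The function $Q_lt_l$ depends only on $q_1,\dots,q_l$ and has zero average over $q_l\in\mathbb T$. The terms of $p$ are therefore orthogonal in $\mathcal L^2(\mathbb T^N)$, and $|p|\le1$ gives $\sum_l|t_l|^2\le1$.

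For $l\le k$, the distance from $p$ to axis $l$ is $|\partial_lp|$. Since projections do not increase distances,

$$|p-p_{l-1}|^2\le|\partial_lp|^2+|p-p_l|^2,\qquad |t_l|\le|\partial_lp|+|p-p_l| .$$

The first inequality gives $|p-p_l|^2\le\sum_{j>l}|\partial_jp|^2$, and the second then completes the proof. □

Consequently $f_n$ is a linear combination of the $4N^2+6N$ *features* of the chain $(Q_l)$,

$$\langle\partial_nQ_ke_a,\ \ddot Q_le_b\rangle,\qquad\langle\partial_nQ_ke_a,\ e_c\rangle,\tag{4}$$

where $k,l\le N$, $a,b\le2$, and $c\le3$. Only the angles $\alpha_k,\theta_k$ enter nonlinearly. Also $|f_n|\le3N^3$, because $\sum_l|t_l|\le\sqrt N$, $\|\partial_nQ_l\|\le1$, and $\|\ddot Q_l\|\le2N^2$.

### B. The Smallest Fixed Space

Let $\mathcal T_d(q_k)$ be the space of real trigonometric polynomials of degree at most $d$ in $q_k$. Define

$$\mathcal H_L=\bigoplus_{i\le j}\Big(\dot q_i\dot q_j\bigotimes_{i<k\le j}\mathcal T_1(q_k)\otimes\bigotimes_{k>j}\mathcal T_2(q_k)\Big)\ \oplus\ \bigotimes_k\mathcal T_1(q_k).\tag{5}$$

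With $c_k=1+\cos(q_k-q_k')$, this is the RKHS of

$$k_L(x,x')=\sum_{i\le j}\dot q_i\dot q_i'\dot q_j\dot q_j'\prod_{i<k\le j}c_k\prod_{k>j}c_k^2+\prod_kc_k .$$

Let $\mathcal H_{\min}$ be the image of $\mathcal H_L$ under the Euler-Lagrange operator. Its elements are $\mathbb R^N$-valued.

**Theorem 1**

*The Lagrangians of all arms span $\mathcal H_L$, and their inverse dynamics span $\mathcal H_{\min}$. Moreover,*

$$\dim\mathcal H_{\min}=\frac{5^{N+1}+2\cdot3^N-7}{8}.\tag{6}$$

*Proof:* See Appendix A. □

For $N=6$, (6) equals $9947$ for all joints together. The bound of [3] is $422603$ for each joint, and the kinetic space of [6] has dimension $328125$.

### C. Complexity of Learning with a Fixed Kernel

Allowing a constant error does not change the order of (6). We prove this with Barron's averaging argument for $n$-widths [8]; see Hsu [9] for its use with kernels.

**Theorem 2**

*Let $\rho$ be uniform on $\mathcal X$. Let $V\subset\mathcal L^2(\rho)$ be a possibly random subspace of dimension at most $d$, whose law does not depend on the arm. Then some arm with $M_{NN}\ge1/3$ satisfies*

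$$\mathbb E\inf_{\varphi\in V}\|f_1-\varphi\|_{\mathcal L^2(\rho)}^2\ge\frac1{135}\Big(1-\frac d{5^{N-1}}\Big).\tag{7}$$

*Proof:* See Appendix B. □

With $m$ inputs, a fixed scalar kernel gives $d\le m$, and a fixed matrix-valued kernel gives $d\le Nm$. Selecting among $K$ kernels by cross validation multiplies $d$ by at most $K$. A kernel that succeeds with polynomially many samples must therefore be chosen from an exponentially large family, using the torques.

## III. Learning Inverse Dynamics with a Data-Adapted Kernel

### A. Sampling Model

We observe $3m$ independent copies of $(x,y)$, split into three batches of size $m$. The input law $\rho$ on $\mathcal X$ and the measured torque $y$ satisfy three conditions.

**(A1)** The angles $q_1,\dots,q_N$ are independent, with known laws. With $\psi(q_j)=(e^{-\mathrm iq_j},1,e^{\mathrm iq_j})^T$, each matrix $G_j=\mathbb E[\psi(q_j)\psi(q_j)^*]$ satisfies $G_j\succeq\kappa I$, where $0<\kappa\le1$.

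**(A2)** $\mathbb E[\ddot q\mid q,\dot q]=0$ and $\mathbb E[\ddot q\ddot q^T\mid q,\dot q]=vI$, for a known $v>0$.

**(A3)** $|y_n|\le Y$ for all $n$ and a known $Y$, and $\mathbb E[y\mid x]=f(x)+h(q,\dot q)$.

The unknown function $h$ represents friction and is otherwise arbitrary. The law of $\dot q$ is unrestricted. Joint limits are allowed: a uniform law on an interval satisfies (A1), with $\kappa$ depending only on the length of the interval.

For $a\in\{-1,0,1\}$, let $w_j^a$ be the entry with index $a$ of the row vector $\psi(q_j)^*G_j^{-1}$. It is the unique complex trigonometric polynomial of degree at most one satisfying

$$\mathbb E[w_j^ae^{\mathrm ibq_j}]=\mathbf 1\{a=b\},\qquad b\in\{-1,0,1\}.\tag{8}$$

We have $|w_j^a|\le\sqrt3/\kappa$, and $w_j^0$ is real by uniqueness.

### B. Axis Directions in the Inertia Matrix

By Theorem 1, $M_{jj}$ depends only on $q_{j+1},\dots,q_N$. Put $\mu_j=\mathbb EM_{jj}$. In particular, $\mu_N=M_{NN}$ is the moment of inertia of the last link about its axis.

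**Proposition 2**

*For $i<j$ there are functions $a,b$ that do not depend on $q_j$ such that*

$$M_{ij}=\langle z_i,z_j\rangle M_{jj}+a\cos q_j+b\sin q_j.\tag{9}$$

*Under (A1), also $\mu_i\ge\kappa\mu_j/2$.*

*Proof:* Fix all angles except $q_j$, so that axes $i$ and $j$ are fixed. A particle on a link $\ge j$ has $p=c+r$, where $c$ is a fixed point of axis $j$ and $r=r_0\cos q_j+r_1\sin q_j$. Here $r_0\perp z_j$ and $r_1=z_j\times r_0$. Since $r\perp z_j$,

$$\langle\partial_ip,\partial_jp\rangle=\langle z_i,z_j\rangle|r_0|^2+\langle z_i\times(c-o_i),\ z_j\times r\rangle .$$

Integrating and using $|r_0|=|\partial_jp|$ gives (9). Next, (A1) applied to each coordinate of $\partial_ip$ gives

$$\mathbb E_{q_j}|\partial_ip|^2\ge\frac\kappa2\big(|z_i\times r_0|^2+|z_i\times r_1|^2\big)\ge\frac\kappa2|r_0|^2 ,$$

because $r_0$ and $r_1$ are orthogonal and of equal length. Integrating over the particles and the other angles finishes the proof. □

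By (A2) and (A3), $\mathbb E[y_i\ddot q_j\mid q]=vM_{ij}$. By (1), $\langle z_k,z_{l+1}\rangle$ depends only on $q_{k+1},\dots,q_l$. Hence (8), (9), and independence give, for $k\le l<N$ and any bounded $\chi(q_{k+1},\dots,q_l)$,

$$\mathbb E\big[v^{-1}y_k\ddot q_{l+1}w_{l+1}^0\,\chi\big]=\mu_{l+1}\,\mathbb E\big[\langle z_k,z_{l+1}\rangle\,\chi\big].\tag{10}$$

Friction and gravity have disappeared from (10). The masses and lengths survive only in the factor $\mu_{l+1}$.

### C. Construction of the Kernel

Identity (10) leaves two difficulties. First, the offsets $\theta_j$ are ill-determined across nearly parallel axes, a problem familiar from calibration [10]. We therefore estimate one phase for each run of such axes. Second, using a weight $w_j^a$ at every joint of a long run can make the variance exponential. We use these weights only at the ends of the run.

*Step 1 (twists).* For $k<N$, let $\hat\mu_{k+1}$ and $\hat\Gamma_{kk}$ be the first-batch averages of $v^{-1}y_{k+1}\ddot q_{k+1}$ and $v^{-1}y_k\ddot q_{k+1}w_{k+1}^0$. Their means are $\mu_{k+1}$ and $\mu_{k+1}\cos\alpha_k$.

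Let $\hat\alpha_k$ be the arccosine of $\hat\Gamma_{kk}/\hat\mu_{k+1}$, after clipping this ratio to $[-1,1]$. If $\hat\mu_{k+1}\le0$, put $\hat\alpha_k=0$. Let $\beta_k$ be a point of $\{0,\pi\}$ nearest to $\hat\alpha_k$, and put $\sigma_k=\cos\beta_k$.

*Step 2 (phases).* For each pair $k<l<N$, define signs $s_j=\prod_{k<i<j}\sigma_i$ for $k<j\le l$, so that $s_{k+1}=1$. Put

$$\chi_{kl}=\prod_{j=k+1}^l\chi_j,\qquad \chi_j=\begin{cases}w_j^{s_j},&j\in\{k+1,l\},\\ e^{-\mathrm is_jq_j},&\text{otherwise.}\end{cases}\tag{11}$$

Let $\hat\Gamma_{kl}$ be the second-batch average of $v^{-1}y_k\ddot q_{l+1}w_{l+1}^0\chi_{kl}$. Set $\hat\Theta_{kl}=\arg(-s_l\hat\Gamma_{kl})$, with $\arg0=0$.

*Step 3 (candidate chains).* For a threshold $\gamma\ge0$, call $k$ *kept* if $\sin\hat\alpha_k>\gamma$. Put $\tilde\alpha_k=\hat\alpha_k$ if $k$ is kept, and $\tilde\alpha_k=\beta_k$ otherwise. For consecutive kept indices $k<l$, put $\tilde\theta_{k+1}=\hat\Theta_{kl}$. Set all other $\tilde\theta_j$ to zero. As $\gamma$ varies, at most $N$ distinct candidates arise.

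*Step 4 (features).* For each candidate and skew-symmetric matrices $\Omega=(\Omega_1,\dots,\Omega_{N-1})$, define

$$\tilde Q_l(q;\Omega)=Z(q_1+\tilde\theta_1)X(\tilde\alpha_1)e^{\Omega_1}Z(q_2+\tilde\theta_2)\cdots X(\tilde\alpha_{l-1})e^{\Omega_{l-1}}Z(q_l+\tilde\theta_l).\tag{12}$$

Form the features (4) of this chain. Take their partial derivatives of orders $0$, $1$, and $2$ in the $3(N-1)$ coordinates of $\Omega$, at $\Omega=0$. Let $\Phi_n$ list the resulting functions over all candidates, and define

$$\hat k_n(x,x')=\sum_{\varphi\in\Phi_n}\varphi(x)\varphi(x'),\qquad\hat{\mathcal H}_n=\operatorname{span}\Phi_n.\tag{13}$$

The derivatives compensate for the slow convergence of the angle estimates, in the spirit of Le Cam's one-step estimator [11, Sec. 5.7]. Since all candidates are included, the threshold needs no tuning.

To state the accuracy, put

$$\delta^2=\frac{Y^2\ln(2N)}{v^2\kappa^6m},\qquad\eta_m=\min\Big\{\frac{N^{12}\delta^2}{\kappa^2\mu_N^2},\ N^{10}\Big(\frac\delta\kappa\Big)^{2/3}\Big\}.\tag{14}$$

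The first entry is read as $+\infty$ if $\mu_N=0$.

**Theorem 3**

*Under (A1)–(A3), for every arm, $\dim\hat{\mathcal H}_n\le CN^5$ and*

$$\mathbb E\,\max_n\ \inf_{\varphi\in\hat{\mathcal H}_n}\ \sup_{x\in\mathcal X}|f_n(x)-\varphi(x)|^2\le C\eta_m.\tag{15}$$

*Proof:* See Appendix C. □

The supremum in (15) includes configurations outside the sampled joint ranges.

### D. Convergence in the Semi-Parametric Framework

Following [3], we add a space $\mathcal F_n$ spanned by $B$ prescribed friction bases. Let $\hat\tau_n$ be a least-squares fit of $y_n$ on the third batch over $\hat{\mathcal H}_n+\mathcal F_n$, clipped to $[-Y,Y]$.

**Lemma 1** [12, Theorem 11.3]

*Let $|y|\le Y$ and $\tau(x)=\mathbb E[y\mid x]$. Let $\hat\tau$ be the least-squares fit to $m$ independent samples over a fixed linear space $V$, clipped to $[-Y,Y]$. Then*

$$\mathbb E\|\hat\tau-\tau\|_{\mathcal L^2(\rho)}^2\le CY^2\frac{(1+\ln m)\dim V}m+8\inf_{\varphi\in V}\|\varphi-\tau\|_{\mathcal L^2(\rho)}^2 .$$

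**Theorem 4**

*Under (A1)–(A3), for every arm and every joint $n$,*

$$\mathbb E\|\hat\tau_n-f_n-h_n\|_{\mathcal L^2(\rho)}^2\le CY^2\frac{(N^5+B)\ln(2m)}m+C\eta_m+16\inf_{\phi\in\mathcal F_n}\|h_n-\phi\|_{\mathcal L^2(\rho)}^2 .\tag{16}$$

*With $D=N^5+B$, the estimate $\hat\tau_n$ is computed with $O(mD^2+D^3)$ real arithmetic operations and evaluations of elementary functions and friction bases.*

*Proof:* Condition on the first two batches and apply Lemma 1 to $V=\hat{\mathcal H}_n+\mathcal F_n$. Split the approximation error using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and apply (15).

Steps 1–3 cost $O(mN^3)$. Each function in $\Phi_n$ is evaluated in $O(N)$ operations, by multiplying the factors of (12) as truncated Taylor series in time, $q_n$, and at most two coordinates of $\Omega$. Least squares costs $O(mD^2+D^3)$. □

**Corollary 1**

*Assume (A1)–(A3) and $h_n\in\mathcal F_n$ for all $n$. Every arm is learned to expected squared error $\varepsilon$ with sample size and running time polynomial in $N$, $B$, $Y$, $1/v$, $1/\kappa$, and $1/\varepsilon$. The polynomial does not depend on the arm. If $\mu_N>0$, the error is $O((\ln m)/m)$, with a constant polynomial in $N$, $B$, $Y$, $1/v$, $1/\kappa$, and $1/\mu_N$.*

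The uniform law has $\kappa=1$ and $v=1/3$, and noiseless torques allow $Y=3N^3$. Corollary 1 thus covers the very instances on which Theorem 2 defeats every fixed kernel.

## IV. Discussions

The consistency theorem of [3] places no condition on $\rho$, whereas Theorem 4 assumes (A1) and (A2). Some condition is necessary for polynomial time, unless noisy parities can be learned efficiently.

In that problem one must recover $S\subset\{1,\dots,d\}$ from uniform vectors $b\in\{0,1\}^d$, labeled by $\sum_{k\in S}b_k\bmod2$, with each label flipped independently with probability $1/4$. No polynomial algorithm is known; see [13]. The following reduction is akin to the hardness of learning periodic neurons [14].

**Proposition 3**

*Suppose a learner running in time polynomial in $N$ returns an efficiently evaluable estimate of $f_1$ with expected squared error at most $1/100$. Suppose it does so for every arm, every $\rho$, and all outputs satisfying (A3) with $h=0$ and $Y=3/2$. Then noisy parities can be learned in polynomial time.*

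*Proof:* Let $N=2d+1$ and $g=0$. Axis 1 is the line through the origin along $e_3$. All other axes lie on the line through the origin along $e_1$ in link 1. Axis $2k$ points along $e_1$. Axis $2k+1$ points along $e_1$ if $k\in S$, and along $-e_1$ otherwise. The only mass is a unit particle on link $N$, located at $e_3$ when $q=0$.

Take $\dot q=0$, $\ddot q=(1,0,\dots,0)$, $q_1=0$, and $q_{2k}=q_{2k+1}=\pi b_k/4$. Then $f_n=M_{n1}=0$ for $n>1$, while

$$f_1=M_{11}=\sin^2\Big(\frac\pi2\sum_{k\in S}b_k\Big)$$

is the parity. From a noisy label $\ell$ we obtain valid outputs $y_1=2\ell-\frac12$ and $y_n=0$ for $n>1$.

With probability at least $2/3$, the learner's squared error is at most $0.03$. Its rounded prediction is then wrong on at most a fraction $0.12$ of inputs. Comparing the predictions at a uniform $b$ and at $b$ with bit $k$ flipped decides whether $k\in S$ with probability at least $0.76$. Majority votes recover $S$. □

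Our results have three limitations. The powers of $N$ in (14) are large and not claimed to be optimal, so for a six-joint arm Theorem 1 gives the more useful bound. The model excludes prismatic joints, rotor inertia, and dependent samples along a trajectory. Finally, we have not tested the estimator numerically.

## V. Conclusion

A fixed space that represents every revolute serial arm needs dimension of order $5^N$, and we have identified the smallest one. This cost comes from fixing the space before seeing the torques. Low-order moments reveal enough about the axis directions to build an RKHS of polynomial dimension, in which every arm is learned in polynomial time.

## Appendix A (Proof of Theorem 1)

*Containment.* The potential lies in $\bigotimes_k\mathcal T_1(q_k)$ by (1) and (3). For $i\le j$, the entry $M_{ij}$ is the integral of

$$\langle z_i\times(p-o_i),\ z_j\times(p-o_j)\rangle$$

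over the particles on links $\ge j$. Changing $q_k$ rotates links $k,\dots,N$ about axis $k$. There are three cases.

- If $k\le i$, the particle and both axes undergo the same rotation, so the integrand is constant.
- If $k>j$, the axes are fixed and $p$ has degree at most one in $q_k$. The integrand has degree at most two.
- If $i<k\le j$, we may hold the particle and axis $j$ fixed and apply the inverse rotation $R$ to axis $i$. With the origin on axis $k$, the first factor becomes $(Rz_i)\times p-R(z_i\times o_i)$. It is linear in $R$, so the degree is at most one.

Hence $L\in\mathcal H_L$.

*Spanning.* Write $Z_k=Z(q_k)$. Consider arms whose axes all pass through the origin and whose only mass is a unit particle at

$$p=R_1Z_1\cdots R_NZ_N\,t,\qquad R_k\in SO(3),\quad|t|=1.\tag{17}$$

Let $\mathcal S$ be the span of their Lagrangians. It is finite-dimensional, hence closed under integration over the $R_k$. Taking $g=0$ and subtracting shows that it contains the kinetic and potential energies separately.

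The potential is linear in each $R_k$, and $SO(3)$ spans all $3\times3$ matrices. Replacing the $R_k$ by rank-one matrices gives $\bigotimes_k\mathcal T_1(q_k)\subset\mathcal S$.

The kinetic energy is $\frac12\omega^T(I-tt^T)\omega$, where

$$\omega=\sum_i\dot q_ia_i,\qquad a_i=Z_N^TR_N^T\cdots Z_{i+1}^TR_{i+1}^Te_3 .$$

Taking differences in $t$ shows that $\omega^TS\omega\in\mathcal S$ for every traceless symmetric matrix $S$.

Let $\pi_0,\pi_1,\pi_2$ be the representations of $SO(3)$ on scalars, vectors, and traceless symmetric matrices, the last with the Frobenius inner product. Let $\Lambda u$ be the traceless part of $(ue_3^T+e_3u^T)/2$. The linear map $\Lambda$ is injective. For $i\le j$,

$$a_i^TSa_j=\Big\langle S,\ \pi_2\big(Z_N^TR_N^T\cdots Z_{j+1}^TR_{j+1}^T\big)\,\Lambda\,\pi_1\big(Z_j^TR_j^T\cdots Z_{i+1}^TR_{i+1}^T\big)e_3\Big\rangle .\tag{18}$$

This expression is linear in $\pi_{d_k}(R_k^T)$, where $d_k=0$ for $k\le i$, $d_k=1$ for $i<k\le j$, and $d_k=2$ for $k>j$. The sequence $(d_k)$ determines $(i,j)$.

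The three representations are absolutely irreducible and inequivalent. By Schur orthogonality, integration against a suitable function of $R_k$ replaces $\pi_{d_k}(R_k^T)$ by any prescribed linear map and annihilates the other two representations. Fix $(i,j)$ and do this for every $k$, prescribing rank-one maps. All terms of $\omega^TS\omega$ vanish except the one in $\dot q_i\dot q_j$.

By (18), that term becomes $\dot q_i\dot q_j\prod_{k>i}\varphi_k(q_k)$, where each $\varphi_k$ is an arbitrary matrix coefficient of $\pi_{d_k}(Z_k^T)$. Here we use $\Lambda e_3\ne0$ when $i=j$, and the surjectivity of the adjoint of $\Lambda$ when $i<j$. These coefficients span $\mathcal T_{d_k}(q_k)$. Therefore $\mathcal S=\mathcal H_L$, and the inverse dynamics span $\mathcal H_{\min}$ by linearity.

*Dimension.* If an element of $\mathcal H_L$ produces zero torque, its inertia matrix and the gradient of its potential vanish. It is therefore constant, and

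$$\dim\mathcal H_{\min}=\sum_{j=1}^N5^{N-j}\,\frac{3^j-1}2+3^N-1=\frac{5^{N+1}+2\cdot3^N-7}8 .\qquad\square$$

## Appendix B (Proof of Theorem 2)

In (17), take $R_1=I$ and $t=R_{N+1}e_3$. Let $R_2,\dots,R_{N+1}$ be independent Haar rotations, independent of $V$. Give the particle mass $1/2$, and spread a further mass $1/2$ uniformly over the unit sphere, attached to link $N$. Set $g=0$. Then $M_{NN}\ge1/3$ and

$$M_{11}=\tfrac23-\tfrac12F,\qquad F=\langle e_3,p\rangle^2-\tfrac13 .$$

Choose an orthonormal basis $E_{-2},\dots,E_2$ for the complexification of $\pi_2$, with $\pi_2(Z(q))E_a=e^{\mathrm iaq}E_a$ and $E_0=\sqrt{3/2}\,(e_3e_3^T-I/3)$. Then

$$F=\tfrac23\,E_0^*\,\pi_2(R_2Z_2\cdots R_NZ_NR_{N+1})\,E_0 .$$

Its Fourier coefficient at $(a_2,\dots,a_N)\in\{-2,\dots,2\}^{N-1}$ is

$$\frac23\prod_{k=2}^{N+1}E_{a_{k-1}}^*\pi_2(R_k)E_{a_k},\qquad a_1=a_{N+1}=0 .$$

By Schur orthogonality, these coefficients are centered and uncorrelated, each with variance $\frac49\,5^{-N}$. Hence $\mathbb E\|F\|^2=4/45$, and $\mathbb E\langle F,\varphi\rangle^2\le\frac49\,5^{-N}$ for every unit vector $\varphi\in\mathcal L^2(\mathbb T^N)$.

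Since $\mathbb EF=0$, every subspace $W\subset\mathcal L^2(\mathbb T^N)$ of dimension at most $d$ satisfies

$$\mathbb E\operatorname{dist}(M_{11},W)^2\ge\tfrac14\,\mathbb E\operatorname{dist}(F,W)^2\ge\tfrac1{45}\big(1-d/5^{N-1}\big).$$

The orthogonal projection of $\mathcal L^2(\rho)$ onto functions of the form $\ddot q_1\varphi(q)$ sends $f_1$ to $\ddot q_1M_{11}$, and sends $V$ to $\ddot q_1W$ for such a $W$. As $\mathbb E\ddot q_1^2=1/3$, inequality (7) holds on average over the arm. It therefore holds for at least one arm. □

## Appendix C (Proof of Theorem 3)

The list $\Phi_n$ has at most $N(4N^2+6N)\binom{3N-1}2\le CN^5$ entries.

Steps 1 and 2 compute at most $N^2$ averages. Each summand contains at most three weights $w_j^a$, so its modulus is at most $3\sqrt3\,Y/(v\kappa^3)$. Let $\Delta$ be $\delta$ plus the largest deviation of these averages from their means, where the means in Step 2 are conditional on the first batch. Hoeffding's inequality and a union bound give

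$$\mathbb E\Delta^2\le C\delta^2.\tag{19}$$

Now fix the first two batches and any $\lambda>0$. Let $J\in\{0,\dots,N\}$ be the largest index such that $\mu_j\ge\lambda$ for all $j\le J$. We work with the candidate whose threshold is $\gamma=(\Delta/\lambda)^{1/3}$.

**Lemma 2**

*There are $A'\in SO(3)$, angles $b_l$, and skew-symmetric matrices $\Omega_k$ such that, for all $q$ and all $l\le J$,*

$$Q_l(q)=A'\,\tilde Q_l(q;\Omega)\,Z(b_l),\qquad\sum_k\|\Omega_k\|\le252N\gamma.\tag{20}$$

*Proof:* We may assume $J\ge1$. Set $\Omega_k=0$ for $k\ge J$. Given any splitting $\theta_j-\tilde\theta_j=a_j+b_j$ for $j\le J$, put

$$A'=AZ(a_1),\qquad R_k'=Z(b_k)X(\alpha_k)Z(a_{k+1})\quad(k<J).$$

The identity in (20) holds whenever $e^{\Omega_k}=X(\tilde\alpha_k)^TR_k'$. Choose the logarithm with $\|\Omega_k\|\le\pi$. Then also

$$\|\Omega_k\|\le\tfrac\pi2\|R_k'-X(\tilde\alpha_k)\|.\tag{21}$$

If $\gamma>1/80$, any splitting proves the lemma, because $\pi N\le252N\gamma$. Assume from now on that $\gamma\le1/80$.

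*Twists.* Let $k<J$. Since $\Delta=\gamma^3\lambda$, we have $\hat\mu_{k+1}\ge\lambda/2$, and so

$$|\cos\hat\alpha_k-\cos\alpha_k|\le\frac{2\Delta}{\lambda/2}=4\gamma^3 .$$

On $[0,\pi]$ one has $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$. Thus $|\hat\alpha_k-\alpha_k|\le\pi\sqrt{2\gamma^3}\le\gamma/2$. It follows that

$$\sin\alpha_k\ge\gamma/2\ \text{ if $k$ is kept},\qquad|\alpha_k-\beta_k|\le3\gamma\ \text{ otherwise}.\tag{22}$$

*Phases.* Let $k<l<J$ be consecutive kept indices, with the signs $s_j$ of Step 2. For $s=\pm1$, put $u_s=(1,-\mathrm is,0)^T/\sqrt2$. Direct calculation gives

$$Z(q)u_s=e^{\mathrm isq}u_s,\qquad X(\beta_j)u_s=u_{\sigma_js},\qquad e_3^TX(\alpha)u_s=u_s^*X(\alpha)e_3=-\frac{\mathrm is\sin\alpha}{\sqrt2}.$$

Let $D_j=\mathbb E[\chi_jZ(q_j+\theta_j)]$, with the signs held fixed. For $j\in\{k+1,l\}$, (8) gives $D_j=e^{\mathrm is_j\theta_j}u_{s_j}u_{s_j}^*$. For every $k<j\le l$,

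$$\|D_j\|\le1,\qquad D_ju_{s_j}=e^{\mathrm is_j\theta_j}u_{s_j}.$$

By (1), (10), and independence, the conditional mean of $\hat\Gamma_{kl}$ is

$$\mu_{l+1}\,e_3^TX(\alpha_k)D_{k+1}\cdots D_lX(\alpha_l)e_3=-\frac{s_l}2\,\mu_{l+1}\sin\alpha_k\sin\alpha_l\;\zeta,\tag{23}$$

where

$$\zeta=u_1^*D_{k+1}X(\alpha_{k+1})D_{k+2}\cdots X(\alpha_{l-1})D_l\,u_{s_l}.$$

Replacing each $X(\alpha_j)$ in $\zeta$ by $X(\beta_j)$ gives exactly $e^{\mathrm i\Theta}$, where $\Theta=\sum_{j=k+1}^ls_j\theta_j$. All factors have norm at most one, so telescoping and (22) yield $|\zeta-e^{\mathrm i\Theta}|\le3\gamma(l-k-1)$.

The positive factor $\frac12\mu_{l+1}\sin\alpha_k\sin\alpha_l$ in (23) is at least $\lambda\gamma^2/8$. Dividing $-s_l\hat\Gamma_{kl}$ by it gives a number within $8\Delta/(\lambda\gamma^2)=8\gamma$ of $\zeta$. Since $|e^{\mathrm i\arg z}-u|\le2|z-u|$ whenever $|u|=1$, we obtain

$$|e^{\mathrm i\hat\Theta_{kl}}-e^{\mathrm i\Theta}|\le16\gamma+6\gamma(l-k-1).\tag{24}$$

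*Choice of the splitting.* For each $j<J$ that is not kept, impose $a_{j+1}=-\sigma_jb_j$. Then $Z(b_j)X(\beta_j)Z(a_{j+1})=X(\beta_j)$, and (22) gives

$$\|R_j'-X(\tilde\alpha_j)\|\le3\gamma.\tag{25}$$

Cut the joints $1,\dots,J$ into blocks after every kept index below $J$. The relations imposed so far leave one free parameter in each block. In the last block, set $a_j=0$ at its first joint. In every other block, set $b_j=0$ at its last joint.

Consider a block $k+1,\dots,l$ between consecutive kept indices $k<l<J$. Inside it $s_jb_j+s_{j+1}a_{j+1}=0$, so

$$a_{k+1}=\sum_{j=k+1}^ls_j(a_j+b_j)=\Theta-\hat\Theta_{kl}.$$

Thus each kept $k<J$ has $b_k=0$, and $\|Z(a_{k+1})-I\|$ is either zero or bounded by (24). For such $k$,

$$\|R_k'-X(\tilde\alpha_k)\|\le\gamma/2+\|Z(a_{k+1})-I\|.$$

Add these bounds to (25). Each kept index contributes at most $17\gamma$, and each other index at most $3\gamma+6\gamma$. By (21), $\sum_k\|\Omega_k\|\le\frac\pi2\cdot17N\gamma\le252N\gamma$. □

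We now approximate the torque. Let $f_n^J$ be given by (2), with $p$ replaced by $p_0+\sum_{l\le J}Q_lt_l$.

*The first $J$ links.* With the quantities of Lemma 2, define for $s\in[0,1]$

$$P_s=\sum_{l\le J}\tilde Q_l(q;s\Omega)Z(b_l)t_l,\qquad F(s)=\int\langle\partial_nP_s,\ \ddot P_s-A'^Tg\rangle\,d\nu .$$

Then $F(1)=f_n^J$. Because $Z(b_l)t_l\perp e_3$, the function $F(s)$ is a combination of the features of $\tilde Q(\cdot\,;s\Omega)$, with coefficients independent of $s$ and $x$. Hence

$$\varphi_n:=F(0)+F'(0)+\tfrac12F''(0)\in\hat{\mathcal H}_n .$$

Put $\xi=\sum_k\|\Omega_k\|$. All factors in (12) are rotations. A derivative in an angle inserts a matrix of norm one, and a derivative in $s$ inserts one of the $\Omega_k$. Since $\sum_l|t_l|\le\sqrt N$, for every $r\ge0$ we have on $\mathcal X$

$$|\partial_s^r\partial_nP_s|\le N^{1/2}\xi^r,\qquad|\partial_s^r(\ddot P_s-A'^Tg)|\le3N^{5/2}\xi^r .$$

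Leibniz's rule gives $|F'''(s)|\le24N^3\xi^3$. By Taylor's theorem and (20),

$$\sup_{\mathcal X}|f_n^J-\varphi_n|\le4N^3\xi^3\le CN^6\Delta/\lambda.\tag{26}$$

*The remaining links.* If $J=N$, then $f_n^J=f_n$. Otherwise $\mu_{J+1}<\lambda$, and Proposition 2 gives $\mu_j\le2\lambda/\kappa$ for all $j>J$. Average the last inequality of (3) over $q$ and apply Cauchy-Schwarz to get

$$\Big(\int\sum_{l>J}|t_l|\,d\nu\Big)^2\le2N^2\sum_{j>J}\mu_j\le4N^3\lambda/\kappa .$$

Deleting the terms $l>J$ changes the integrand of $f_n$ by at most $5N^{5/2}\sum_{l>J}|t_l|$. Therefore

$$\sup_{\mathcal X}|f_n-f_n^J|\le10N^4\sqrt{\lambda/\kappa}.\tag{27}$$

*Choice of $\lambda$.* The space $\hat{\mathcal H}_n$ includes every candidate, so (26) and (27) hold for all $\lambda>0$ and all $n$ simultaneously.

If $\mu_N>0$, take $\lambda=\kappa\mu_N/2$. Proposition 2 gives $J=N$, and the error is at most $CN^6\Delta/(\kappa\mu_N)$.

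For any arm, take $\lambda=(N^2\Delta)^{2/3}\kappa^{1/3}$. The sum of (26) and (27) is then at most $CN^{14/3}(\Delta/\kappa)^{1/3}$.

Squaring these two bounds and using (19) and Jensen's inequality proves (15). □
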